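# A Short Analysis of Approximate/Perfect Samplers for Discretized Dirichlet Distribution, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui, Motoki, Kamatani and Kijima gave an approximate sampler and a perfect sampler for the $n$-dimensional Dirichlet distribution discretized with grid size $1/\Delta$. We give short proofs, for all non-negative parameters, that the first mixes within $\lceil\frac12n(n-1)\ln((\Delta-n)/\varepsilon)\rceil$ steps and that the second is exact. The hard case of their key lemma reduces to one telescoping sum.

Their parameter-independent bound $\mathrm O(n^3\ln\Delta)$ for the second sampler is false, already for $n=3$ and $\Delta=6$. For sorted parameters, we prove it with an extra factor that is exponential in the spread of the parameters exceeding 1, and we show that exponential growth is unavoidable. A different perfect sampler, using exact real arithmetic, attains expected cost $\mathrm O(n^3\ln\Delta)$ for all parameters when each transition counts as one step.

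## 1 Introduction

In this paper, we re-examine the main results of Matsui, Motoki, Kamatani and Kijima [10]. They concern two Markov chains on a discretized simplex. The chain $\mathcal M^{\mathrm A}$ resamples a random pair of coordinates, and $\mathcal M^{\mathrm P}$ resamples a random adjacent pair. We give simpler proofs, at full strength, of the mixing time bound for $\mathcal M^{\mathrm A}$ [10, Theorem 4] and of the exactness of the sampler built on $\mathcal M^{\mathrm P}$ [10, Theorem 6].

The other two results [10, Theorems 5 and 7] bound the mixing time of $\mathcal M^{\mathrm P}$ and the running time of that sampler independently of the parameters. **They are false as stated, so we cannot prove them at full strength.** We give a counterexample and prove corrected versions. These give the original bounds when, for instance, all parameters are at most 1 or all are equal. We also recover a parameter-independent running time by changing the algorithm.

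The samplers were motivated by Bayesian computations in genetics, where both small and large parameters occur (see [10]). Their analysis rests on the *alternating inequalities* for the discretized beta distribution. For parameters at least 1, these follow from log-concavity [4, 7]. For smaller parameters, the only earlier argument we know is the one in [10], which passes through several auxiliary functions and a differentiation with respect to a parameter. We replace it by a convexity inequality that telescopes. The proofs of the two uncorrected theorems consist only of Lemma 1 and Sections 4.1 and 5.1, and they use no outside results.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 treat mixing times and perfect sampling. Section 6 gives the counterexample, and Section 7 discusses related work. The two lemmas on the beta distribution are proved in the Appendix.

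## 2 Definitions and Notations

### 2.1 Discretized Dirichlet Distribution

Fix integers $\Delta>n\ge2$ and reals $u_1,\dots,u_n\ge0$. Write $\mathrm Z_{++}$ for the positive integers and $e_i$ for the $i$th unit vector. The target distribution is
$$\pi(x)\propto\prod_{i=1}^n x_i^{u_i-1}\qquad\text{on}\qquad\Omega=\{x\in\mathrm Z_{++}^n\mid x_1+\dots+x_n=\Delta\}.$$

For parameters $u,v\ge0$ and an integer $b\ge2$, put
$$w_b(k)=k^{u-1}(b-k)^{v-1}\quad(1\le k<b),\qquad w_b(b)=0.$$
Let $Z_b=\sum_kw_b(k)$, $f_b=w_b/Z_b$ and $g_b(k)=\sum_{l=1}^kf_b(l)$. For $\lambda\in[0,1)$, define
$$K_b(\lambda)=\min\{k\mid\lambda<g_b(k)\}.$$
When $\lambda$ is uniform, $K_b$ has law $f_b$. The alternating inequalities (Lemma 1 in the Appendix) say that
$$K_b(\lambda)\ \text{ and }\ b-K_b(\lambda)\ \text{ are both non-decreasing in }b.\tag{1}$$

### 2.2 Updates and Coupling

The *update at $(i,j)$* replaces $(x_i,x_j)$ by $(K_b(\lambda),\,b-K_b(\lambda))$. Here $b=x_i+x_j$, the parameters are $(u_i,u_j)$, and $\lambda$ is uniform on $[0,1)$. We regard the update as a random map on all of $\mathrm Z_{++}^n$. On $\Omega$ it resamples two coordinates from their conditional law, so it is reversible with respect to $\pi$.

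For a chain driven by independent, identically distributed updates, let $F_t$ be the composition of the first $t$ of them, and let $P_x^t$ be the law of $F_t(x)$. Comparison with a start drawn from $\pi$ bounds the total variation distance:
$$\mathrm D_{\mathrm{TV}}(P_x^t,\pi)\le\max_{y\in\Omega}\Pr[F_t(x)\ne F_t(y)].\tag{2}$$
For $0<\varepsilon<1$, the mixing time $\tau(\varepsilon)$ is the first time from which the left side stays at most $\varepsilon$ for every $x\in\Omega$.

Two states of $\Omega$ are *neighbors* if they have the form $z+e_p$ and $z+e_q$, with $z\in\mathrm Z_{++}^n$ and $p\ne q$. Any $x,y\in\Omega$ are joined by $\frac12\|x-y\|_1\le\Delta-n$ steps between neighbors.

## 3 Sampling Algorithms and Main Results

### 3.1 Markov Chain for Approximate Sampler

A transition of $\mathcal M^{\mathrm A}$ is an update at a uniformly random ordered pair of distinct indices.

**Theorem A** ([10, Theorem 4]). *For all parameters $u_i\ge0$,*
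$$\tau^{\mathrm A}(\varepsilon)\le\left\lceil\tfrac12n(n-1)\ln\frac{\Delta-n}{\varepsilon}\right\rceil.$$

The rounding is not written in [10], but it is needed: for $n=2$, $\Delta=3$ and $u_1=u_2$, we have $\tau^{\mathrm A}(2/5)=1>\ln(5/2)$.

### 3.2 Perfect Sampling Algorithm

A transition of $\mathcal M^{\mathrm P}$ is an update at $(i,i+1)$, with $i$ uniform on $\{1,\dots,n-1\}$. Attach an independent transition to each negative time. Let $\Phi_t$ apply those at times $-t,\dots,-1$, in this order. Put
$$X_{\mathrm U}=(\Delta-n+1,1,\dots,1),\qquad X_{\mathrm L}=(1,\dots,1,\Delta-n+1).$$

**Algorithm 1** ([10]). For $t=1,2,4,\dots$, compute $\Phi_t(X_{\mathrm U})$ and $\Phi_t(X_{\mathrm L})$. As soon as they agree, return their common value.

**Theorem B** ([10, Theorem 6]). *For all parameters $u_i\ge0$, Algorithm 1 stops almost surely, and its output has law $\pi$.*

For $u_1\ge\dots\ge u_n$, it is asserted in [10, Theorems 5 and 7] that the next theorem holds with $\kappa=1$. Let $\sigma$ be the difference between the largest and the smallest of the parameters exceeding 1, with $\sigma=0$ if there are none.

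**Theorem C.** *Suppose $u_1\ge\dots\ge u_n\ge0$, and put $\kappa=2^{12\sigma}$. Then*
$$\tau^{\mathrm P}(\varepsilon)\le\left\lceil\kappa\,n(n-1)^2\ln\frac{n(\Delta-n)}{2\varepsilon}\right\rceil,$$
*and Algorithm 1 makes $\mathrm O(\kappa n^3\ln\Delta)$ transitions in expectation.*

All implied constants in this paper are absolute. The number 12 is not optimized, but $\kappa$ must grow exponentially with $\sigma$.

**Theorem D.** *Let $n=3$, $\Delta=6$ and $(u_1,u_2,u_3)=(5M+1,4M+1,3M+1)$, with $M>0$. Then $\tau^{\mathrm P}(1/4)>\frac18(3/2)^M$, and Algorithm 1 makes more than $\frac1{32}(3/2)^M$ transitions in expectation.*

For the last result, we charge unit cost for a transition, for a uniform random number, and for an exact real operation (arithmetic, comparison, logarithm or power).

**Theorem E.** *In this model, there is an exact sampler for $\pi$, based on $\mathcal M^{\mathrm A}$, whose expected cost is $\mathrm O(n^3\ln\Delta)$ for all parameters $u_i\ge0$.*

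## 4 Analysis of Mixing Times

### 4.1 Mixing Time of Markov Chain for Approximate Sampler

**Proof of Theorem A.** Every update preserves the sum of the coordinates. By (1), it also preserves the coordinatewise order on $\mathrm Z_{++}^n$. Hence, for neighbors $z+e_p$ and $z+e_q$, there are indices $p_t,q_t$ with
$$F_t(z+e_p)=F_t(z)+e_{p_t},\qquad F_t(z+e_q)=F_t(z)+e_{q_t}.\tag{3}$$

While $p_t\ne q_t$, the next update acts on these two indices with probability $1/\binom n2$. The two states have the same sum on this pair and agree elsewhere, so such an update merges them for good. A union bound along a path of neighbors, together with (2), gives
$$\mathrm D_{\mathrm{TV}}(P_x^t,\pi)\le(\Delta-n)\left(1-\frac2{n(n-1)}\right)^t.$$
This is at most $\varepsilon$ when $t\ge\frac12n(n-1)\ln((\Delta-n)/\varepsilon)$. □

### 4.2 Mixing Time of Markov Chain for Perfect Sampler

By (1), $K_{b+1}-K_b\in\{0,1\}$. Thus an update with parameters $(u,v)$ sends an extra unit to its first coordinate with probability
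$$\theta_b(u,v)=\mathrm E[K_{b+1}]-\mathrm E[K_b].$$

**Proof of Theorem C (mixing time).** Put $\rho_i=1$ if $u_i\le1$. Otherwise put $\rho_i=64^{u_i-u_*}$, where $u_*$ is the smallest parameter exceeding 1. Then $\sqrt\kappa=\rho_1\ge\dots\ge\rho_n=1$. Lemma 2 in the Appendix and the inequality $r+1/r\ge2$ give
$$\theta_b(u_i,u_{i+1})\ge\frac{\rho_{i+1}}{2\rho_i},\qquad1-\theta_b(u_i,u_{i+1})\le\frac{\rho_i}{2\rho_{i+1}}.\tag{4}$$

Take $p<q$ in (3). An adjacent update that involves both $p_t$ and $q_t$ merges them, so they never cross. The two states have therefore merged by the time $q_t$ reaches 1. Stop $q_t$ at that time, and define
$$L(j)=\sum_{i=1}^{j-1}(n-i)\rho_i\rho_{i+1}.$$
Then $L(1)=0$ and $L(n)\le\frac n2L(2)\le\frac12\kappa n(n-1)$.

Put $R=\kappa n(n-1)^2$. If $q_t=j\ge2$, only the updates at $(j-1,j)$ and $(j,j+1)$ can move it. By (4), the expected change of $L(q_t)$, given the past, is at most
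$$\frac1{n-1}\left(-\frac{(n-j+1)\rho_j^2}2+\frac{(n-j)\rho_j^2}2\right)\le-\frac1{2(n-1)}\le-\frac{L(j)}R.$$
For $j=n$ the second update does not exist, and its term is zero.

Hence $\mathrm E[L(q_t)]\le L(n)\mathrm e^{-t/R}$, and Markov's inequality gives $\Pr[q_t\ge2]\le\frac n2\mathrm e^{-t/R}$. Summing along a path of neighbors, we obtain, for all $x,y\in\Omega$,
$$\Pr[F_t(x)\ne F_t(y)]\le D\,\mathrm e^{-t/R},\qquad D=\tfrac12n(\Delta-n).\tag{5}$$
Now apply (2). □

## 5 Analysis of Perfect Sampling Algorithm

Let $T_*$ be the least $t$ for which $\Phi_t$ is constant on $\Omega$.

### 5.1 Correctness

**Proof of Theorem B.** Describe a state by its partial sums $c_i=x_1+\dots+x_i$, with $c_0=0$, and order $\Omega$ by comparing all of them. The greatest and least states are $X_{\mathrm U}$ and $X_{\mathrm L}$. An update at $(i,i+1)$ changes only $c_i$, which becomes
$$c_{i-1}+K_b=c_{i+1}-(b-K_b),\qquad b=c_{i+1}-c_{i-1}.$$
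By (1), the left expression is non-decreasing in $c_{i+1}$ and the right one is non-decreasing in $c_{i-1}$. So updates preserve the order, and $\Phi_t(X_{\mathrm U})=\Phi_t(X_{\mathrm L})$ exactly when $t\ge T_*$.

With a fixed positive probability, a block of $n-1$ transitions updates $(1,2),\dots,(n-1,n)$ in turn, with each $\lambda$ so small that $K_b(\lambda)=1$ for all $b\le\Delta$. Such a block sends every state to $X_{\mathrm L}$. Thus $T_*<\infty$ almost surely.

Finally, let $Y$ have law $\pi$, independently of the transitions. Then $\Phi_t(Y)$ has law $\pi$ for each $t$, and it equals the output whenever $t\ge T_*$. Let $t\to\infty$. □

### 5.2 Expected Running Time

**Proof of Theorem C (running time).** The maps $\Phi_t$ and $F_t$ have the same law. Applying (5) to $X_{\mathrm U}$ and $X_{\mathrm L}$ gives
$$\mathrm E[T_*]\le\sum_{t\ge0}\min\{1,D\mathrm e^{-t/R}\}\le1+R(1+\ln D).$$
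The last round of Algorithm 1 has $t<2T_*$, so fewer than $8T_*$ transitions are made in all. Since $D\le\Delta^2$, the bound follows. □

### 5.3 A Sampler with Parameter-Independent Cost

We use the mixture construction of Göbel, Liu, Manurangsi and Pappik [5]. Starting from a state of large probability keeps the parameters out of the cost.

**Proof of Theorem E.** Put $a_i=\max\{u_i-1,0\}$. We first find $x^*\in\Omega$ maximizing $\sum_ia_i\ln x_i$. This amounts to choosing initial segments of the $n$ non-increasing lists $(a_i\ln(1+1/k))_{k\ge1}$, with total length $\Delta-n$ and maximum sum.

If $m$ entries remain to be chosen, put $r=\lceil m/n\rceil$ and take the next $r$ entries of a list whose $r$th remaining entry is largest. This is safe: a solution taking fewer than $r$ from this list takes at least $r$ from another, and exchanging the last of those for the next entry of our list loses nothing. Each round multiplies $m$ by at most $1-1/n$, so finding $x^*$ costs $\mathrm O(n^2\ln\Delta)$.

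Each factor $x_i^{u_i-1}$ with $u_i<1$ lies in $[1/\Delta,1]$, and $|\Omega|\le\Delta^{n-1}$. Therefore $\pi(x^*)\ge\delta:=\Delta^{-2n}$. Let $t=\mathrm O(n^3\ln\Delta)$ be the bound of Theorem A for $\varepsilon=\delta^2$, and let $\nu=P_{x^*}^t$ for the chain $\mathcal M^{\mathrm A}$. By reversibility,
$$\frac{\nu(y)}{\pi(y)}=\frac{P_y^t(x^*)}{\pi(x^*)}\le1+\delta\qquad(y\in\Omega).$$
So $\eta=((1+\delta)\pi-\nu)/\delta$ is a probability distribution.

With probability $1/(1+\delta)$, run $t$ transitions from $x^*$ and return the result. Otherwise compute $\eta$ from the full transition matrix and sample from it, at cost $\mathrm O(t\Delta^{2n})$. The output has law $(\nu+\delta\eta)/(1+\delta)=\pi$, and the expected cost is $\mathrm O(t)$. □

## 6 A Counterexample

**Proof of Theorem D.** Here $\pi(y)\propto(y_1^5y_2^4y_3^3)^M$. The table lists the state $x=(3,2,1)$, the four other states reachable from it in one transition of $\mathcal M^{\mathrm P}$, and the state $(2,2,2)$.

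| $y$ | $(3,2,1)$ | $(4,1,1)$ | $(2,3,1)$ | $(1,4,1)$ | $(3,1,2)$ | $(2,2,2)$ |
|---|---|---|---|---|---|---|
| $y_1^5y_2^4y_3^3$ | 3888 | 1024 | 2592 | 256 | 1944 | 4096 |

Each of the four reachable states has $\pi(y)/\pi(x)\le(2/3)^M$, and each adjacent pair is selected with probability $1/2$. So a transition leaves $x$ with probability at most $2(2/3)^M$. For $t=\lfloor\frac18(3/2)^M\rfloor$, it follows that $P_x^t(x)\ge3/4$.

The last column shows that $\pi(x)<1/2$. Hence $\mathrm D_{\mathrm{TV}}(P_x^t,\pi)>1/4$, and $\tau^{\mathrm P}(1/4)\ge t+1$. By (2), we also have $\Pr[T_*\ge t+1]>1/4$. Algorithm 1 makes at least $T_*$ transitions, which proves the second claim. □

For example, the parameters $(101,81,61)$ give $\tau^{\mathrm P}(1/4)>415$, whereas the bound in [10, Theorem 5] is $12\ln18<35$.

The error lies in [10, Lemma 5], which is equivalent to the assertion that $\theta_b(u,v)\ge1/2$ whenever $u\ge v$. For $(u,v)=(7,6)$, the non-zero weights are $(32,64)$ at $b=3$ and $(243,2048,729)$ at $b=4$. Thus
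$$\theta_3(7,6)=\frac13+\frac{243}{1510}<\frac12.$$
The proof of that lemma treats a function $G_0$ as non-decreasing in $u_i$. In its notation, take $b=k=5$, $l=4$ and $u_j=2$. Then $G_0=0$ at $u_i=2$, but $G_0=-68$ at $u_i=3$.

## 7 Discussion

The main simplification is the case $v<1$ of Lemma 1. After a rescaling, passing from $b$ to $b+1$ lowers every old weight, and the single new weight exceeds the total loss. The lemma itself, and the division into cases at parameter 1, come from [10]. Interpolating $k/b$ between $k/(b+1)$ and $(k+1)/(b+1)$ is a familiar device for averages of convex functions; see Bennett and Jameson [1]. Similar coefficients occur in a splitting of sums in [10]. The case $v\ge1$ is a standard likelihood ratio argument. It is an instance of Efron's monotonicity theorem [4] and is covered by Kijima and Matsui [7].

The chains, Algorithm 1 and the order by partial sums are those of [10]; see also [8, 9]. Our comparisons and corrections refer to the report [10], and we have not checked them against later published versions.

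The union bound over neighbors is an elementary form of Bubley and Dyer's path coupling [2], which Dyer and Greenhill [3] applied to two-rowed contingency tables. The extra unit in (3) is what is called a second-class particle in the theory of particle systems. The exactness argument is Propp and Wilson's [11].

When all $\rho_i=1$, the function $L$ is a multiple of the edge length in [10], which originates in [6]. Lemma 2(a) uses the pairing of terms from [10, Lemma 5], in a range where the signs can be controlled. The sampler of Theorem E is mainly of theoretical interest, since its rare branch enumerates $\Omega$.

## Appendix

**Lemma 1** (alternating inequalities). *For all $u,v\ge0$, $b\ge2$ and $0\le k<b$,*
$$g_{b+1}(k)\le g_b(k)\le g_{b+1}(k+1).$$
*Consequently $K_b(\lambda)\le K_{b+1}(\lambda)\le K_b(\lambda)+1$, which is (1).*

**Proof.** Interchanging $u$ and $v$ turns $g_b(k)$ into $1-g_b(b-1-k)$, and so exchanges the two families of inequalities. It suffices to prove the first.

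Suppose $v\ge1$. For $k<b$, the ratio $f_b(k)/f_{b+1}(k)$ is proportional to $(1-\frac1{b+1-k})^{v-1}$, and at $k=b$ it is zero. It is therefore non-increasing. So $f_b-f_{b+1}$ is first non-negative and then non-positive. Its total is zero, so its partial sums are non-negative.

Suppose $v<1$. Then $h(s)=(1-s)^{v-1}$ is increasing and convex on $[0,1)$, and $f_b(k)$ is proportional to $W_b(k)=k^{u-1}h(k/b)$ for $1\le k<b$. Put $h_k=h(k/(b+1))$. Since
$$\frac kb=\Bigl(1-\frac kb\Bigr)\frac k{b+1}+\frac kb\cdot\frac{k+1}{b+1},$$
we have, for $1\le k<b$,
$$0\le W_b(k)-W_{b+1}(k)\le\frac{k^u}b(h_{k+1}-h_k)\le b^{u-1}(h_{k+1}-h_k).$$
The right sides sum to less than $b^{u-1}h_b=W_{b+1}(b)$. Thus the total weight increases from $b$ to $b+1$, while no old weight increases. Hence $f_{b+1}(k)\le f_b(k)$ for all $k<b$, and the first inequality follows. □

The next lemma is used only for Theorem C.

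**Lemma 2.** *Let $u\ge v\ge0$ and $b\ge2$.*

(a) *If $v\le1$, then $\theta_b(u,v)\ge\frac12$.*

(b) *If $v>1$, then $\theta_b(u,v)\ge\frac12\,64^{-(u-v)}$.*

**Proof.** (a) Start from
$$(2\theta_b-1)Z_bZ_{b+1}=\sum_{r=1}^b\sum_{s=1}^{b-1}(2r-2s-1)\,w_{b+1}(r)w_b(s).$$
Pairing $(r,s)=(k+1,l)$ with $(r,s)=(l,k)$ turns the right side into
$$\sum_{1\le l\le k<b}(2k-2l+1)\,w_b(k)w_b(l)\left[\Bigl(1+\frac1k\Bigr)^{u-1}-\Bigl(1+\frac1{b-l}\Bigr)^{v-1}\right].$$
Bound the bracket below by $d(k,l)=(1+\frac1k)^{v-1}-(1+\frac1{b-l})^{v-1}$, which vanishes when $k+l=b$.

The reflection $(k,l)\mapsto(b-l,b-k)$ preserves $k-l$ and negates $d$. It multiplies $w_b(k)w_b(l)$ by $\bigl((b-k)(b-l)/(kl)\bigr)^{u-v}$. When $k+l>b$, this factor is at most 1, and $d(k,l)\ge0$ because $v\le1$. Each reflected pair therefore contributes a non-negative amount.

(b) Fix $v$ and regard all quantities as functions of $u\ge0$. Put
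$$S(u)=(b(b-1))^{-u}Z_bZ_{b+1},\qquad H(u)=\theta_b(u,v)S(u).$$
The function $S$ is non-increasing, term by term. Moreover,
$$\theta_bZ_bZ_{b+1}=\sum_{1\le l<k\le b}(k-l)\bigl[w_{b+1}(k)w_b(l)-w_{b+1}(l)w_b(k)\bigr].$$
Each bracket is $(kl)^{u-1}$ times a number independent of $u$. That number is non-negative by the monotone ratio in the proof of Lemma 1, and it is positive for $k=b$. So $H$ is a positive sum of exponentials in $u$, and hence log-convex.

At $u=v$, the law $f_b$ is symmetric about $b/2$, and likewise $f_{b+1}$ about $(b+1)/2$. Hence $H(v)=S(v)/2$. Also, $f_b(k)$ then decreases with $|k-b/2|$, while $k^{-1/2}+(b-k)^{-1/2}$ increases with it. Chebyshev's sum inequality gives
$$\mathrm E[K_b^{-1/2}]\le\frac1{b-1}\sum_{k=1}^{b-1}k^{-1/2}\le\frac2{\sqrt{b-1}}.$$
The left side is the factor by which $Z_b$ changes when $u$ moves from $v$ to $v-\frac12$. Applying this for $b$ and $b+1$, and using $\theta_b\le1$, we obtain
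$$H(v-\tfrac12)\le S(v-\tfrac12)\le4S(v)=8H(v).$$
Log-convexity now gives $H(u)\ge8^{-2(u-v)}H(v)$ for $u\ge v$. Dividing by $S(u)\le S(v)$ completes the proof. □
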